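# Learning the State and Nothing Else: Sharp Limits of Zero-Leakage Data Collection with Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a data collector who wants to learn a binary state from users, each of whom sees her own signal and noisy copies of her friends' signals. Akbay, Wang and Zhang showed that a user can be informative at no privacy cost to herself by reporting on her friends, and they left the friends' privacy loss for future work. We determine when this loss can be exactly zero. Call the reports *$k$-private* if, given the state, they are jointly independent of every $k$ signals.

We first characterize hypothesis testing under this constraint, for any two distributions with full support on a finite alphabet. With $n$ samples there is a sharp threshold at $k=\delta^* n$. Below it, one $k$-private bit identifies the state with exponentially small error. Above it, every $k$-private report is exponentially close to useless. We give a formula for $\delta^*$. It equals the squared Hellinger distance $H^2$ when likelihood ratios are moderate, and it always lies in $[H^2/2,H^2]$. The sample complexity at error $\mathcal P_e$ is $\Theta((k+\ln(1/\mathcal P_e))/H^2)$ for $H^2\le 1/2$, with universal constants.

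On every $d$-regular social graph with noisy links, the best error exponent per user then has three regimes. It is of constant order for $k/d<\delta^*$, positive but exponentially small in $d$ for $\delta^*<k/d\le 1/2$, and zero for $k/d>1/2$. Finally, when users bear a cost for exposing their friends, $k$-private reporting is a Bayesian Nash equilibrium at an arbitrarily small total payment.

## 1 Introduction

A platform that wants to know whether a product is good has no need to know what any one customer thinks of it. Yet it can learn the first only by asking about the second, and in markets for private data it pays for this exposure [16]. Social learning suggests a way out. A user who has heard from her friends can say something useful without mentioning her own opinion.

### 1.1 Social Learning and the Privacy of Friends

Akbay, Wang and Zhang [1] made this idea precise. In their equilibria, a user whose friends largely agree reports their majority. Such a *non-disclosive* (ND) report costs her nothing, and the collector can meet moderate accuracy targets at a vanishing payment.

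The report is nevertheless computed from other people's signals. It is argued informally in [1] that the resulting leakage is negligible. The reasons given are that an attacker would need to know the other inputs of the vote, that the graph is hidden, and that the copies are noisy. We ask the following questions. Can a collector learn the state while learning nothing further about anyone, even if he knows the graph? How many other signals may he know before this becomes impossible? How many friends does it take, and what does it cost?

### 1.2 Challenges

Exact independence cannot be obtained by adding noise to a good test. Randomized response shrinks the leakage and the information together, and every informative monotone rule leaks (Proposition 1). A $k$-private rule must cancel all dependence of order up to $k$, under both states at once. Polynomials with this property are easy to write down. The difficulty is that a reporting probability must stay in $[0,1]$ on *every* input, and rescaling a polynomial to fit can destroy its accuracy.

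By duality, the problem concerns the $\ell_1$ geometry of signed measures with low-degree densities. There, orthogonality arguments alone do not give the right threshold. On a network there is a further obstacle, since reports that are individually useless may be jointly informative.

### 1.3 Relevant Work

The closest work is that of Rassouli, Rosas and Gündüz [14] on perfect sample privacy. They require the output to be *unconditionally* independent of each *single* sample, and they compute optimal disclosures by linear programming. Each sample is correlated with the state, so this requirement rules out reliable learning [14, Proposition 2]. We condition on the state, which discounts exactly this unavoidable inference, and we protect groups. Exact independence constraints are also studied in information design [7, 15].

Our definition is of the Pufferfish [11] or noiseless privacy [3] type, with privacy parameter zero. Optimal private tests have been studied under central differential privacy [4], local differential privacy [13] and pointwise maximal leakage [6]. Differential privacy has also been adapted to networks of trusted friends [5]. All of these allow positive leakage, and differential privacy permits no learning at level zero.

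In the language of Boolean functions, $k$-privacy is correlation immunity of order $k$ under two product measures. Hellerstein et al. [8] and Arpe and Mossel [2] showed that a function cannot be immune under many biases. The need for $2k+1$ observations in Theorem 3(a) is essentially the count in [2, Theorem 1]. These works do not ask how accurate an immune function can be. To our knowledge, neither the threshold nor the sample complexity was known. Our converse borrows the device of squaring a low-degree polynomial from the linear programming bounds for codes [12].

### 1.4 Summary of Main Results

- **A sharp threshold.** For any pair of distributions with full support, we find the largest fraction $\delta^*$ of the samples that a reliable test can hide perfectly (Theorem 1). In the model of [1], where a copy matches the state with probability $(1+b)/2$,
$$
\delta^*(b)=\begin{cases}1-\sqrt{1-b^2}, & b\le 1/\sqrt2,\\[2pt] 1-\dfrac1{2b}, & b\ge 1/\sqrt2.\end{cases}\tag{1}
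$$
For example, copies that are right 80% of the time give $\delta^*=1/5$.

- **The cost in samples is additive.** Perfect privacy for all groups of size $k$ adds order $k/H^2$ to the usual sample complexity, whatever the alphabet (Theorem 2). For individuals, it costs only a constant factor.

- **The same threshold governs networks.** With noisy links, overlapping reports cannot move it (Theorem 3). Three friends suffice for an informative ND report that leaks nothing about any individual, and two do not.

- **Payments can still vanish.** This holds even when users are charged for their friends' privacy loss, provided majority voting is replaced by a non-monotone rule (Theorem 4).

Section 2 sets up the model. Section 3 treats a single user, Section 4 the network, and Section 5 the payments. Section 6 discusses limitations. All proofs are in the appendices.

## 2 System Model

### 2.1 Signals and Reporting Strategies

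We use the model of [1]. The state is $W\in\{0,1\}$. Given $W$, the private signals $S_1,\dots,S_N\in\{0,1\}$ are independent, and each equals $W$ with probability $\theta_0\in(1/2,1)$.

User $i$ has a set $G_i$ of $d_i$ friends in an undirected graph. For each $j\in G_i$ she sees a copy $C_{ij}$ of $S_j$, flipped independently with probability $\alpha\in[0,1/2)$. A copy therefore equals $W$ with probability
$$\theta_1=\frac{1+b}{2},\qquad b=(2\theta_0-1)(1-2\alpha).$$
Her type is $T_i=(S_i,C_i)$, where $C_i=(C_{ij})_{j\in G_i}$. Using her own randomness, she draws a report $X_i\in\{0,1,\bot\}$ from a distribution $\sigma_i(\cdot\mid T_i)$. Here $\bot$ denotes non-participation. The graph is fixed and may be known to the attacker.

Write $\rho(P,Q)=\sum_s\sqrt{P(s)Q(s)}$. As in [1], the accuracy of a profile $\sigma$ is measured by the Bhattacharyya distance $\mathcal B(\sigma)$. This is $-\ln\rho$ of the two conditional laws of $\mathbf X=(X_1,\dots,X_N)$. With equal priors, the collector's least error probability lies between $\frac14e^{-2\mathcal B}$ and $\frac12e^{-\mathcal B}$ [10].

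### 2.2 Data Privacy Model

**Definition 1 [$k$-Privacy].** A strategy profile is *$k$-private* if, for each $w$ and each set $A$ of at most $k$ users, $\mathbf X$ and $S_A$ are independent given $W=w$.

Consider an attacker who knows the graph, the state and any $k-1$ signals. After reading all the reports, he holds exactly the same belief about any other signal as before. If he does not know the state, the reports inform him about $k$ users only through what they say about $W$.

The noise on the links does not help to achieve this guarantee.

**Lemma 1.** *Given $W$, the report $X_i$ is independent of every $k$ signals if and only if it is independent of every $k$ entries of $T_i$.*

**Proposition 1.** *Suppose that $\sigma_i(1\mid T_i)$ is non-constant and nondecreasing in each entry of $T_i$. Then the profile is not $1$-private.*

Both are proved in Appendix A. Proposition 1 covers the ND majority strategy of [1] and its equilibrium under equal priors.

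**Example [Three Friends].** If her three copies split two to one, the user reports their majority. If they are unanimous, she reports their value with probability $2b^2/(1+b^2)$, and the opposite value otherwise. Coding the copies as $c_1,c_2,c_3\in\{\pm1\}$,
$$\Pr(X_i=1\mid c)=\frac12+\frac{b^2(c_1+c_2+c_3)-c_1c_2c_3}{2(1+b^2)}.$$
In both states $\mathbb E[c_2c_3]=b^2$, so the dependence on $c_1$ cancels. The report equals $W$ with probability $\frac12+\frac{b^3}{1+b^2}$, whatever the value of any one signal.

## 3 Users as Zero-Leakage Data Curators

We begin with one user, in a more general setting. Let $P_0\ne P_1$ have full support on a finite set $\Sigma$, and put $H^2=1-\rho(P_0,P_1)$. The user sees $Y_1,\dots,Y_n$, drawn independently from $P_W$. She outputs a randomized function $X$ of them, with any finite range.

The report is $k$-private if $X$ and $Y_A$ are independent given $W$ whenever $|A|\le k$. Define
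$$V(n,k)=\max_{X\ k\text{-private}}\ \mathrm{TV}\big(\mathrm{Law}(X\mid W=0),\ \mathrm{Law}(X\mid W=1)\big).$$
Post-processing preserves privacy, so a one-bit report attains the maximum. With equal priors, the least error is $(1-V(n,k))/2$. Clearly $V(n,k)=0$ for $k\ge n$, so we may assume $k\le n$.

### 3.1 A Private Bhattacharyya Bound

**Lemma 2.** *For $w\in\{0,1\}$, let $t_w\in(0,1)$ and $v_w:\Sigma\to(0,1)$ satisfy*
$$\mathbb E_{P_w}\left[\frac{v_w-t_w}{1-t_wv_w}\right]\le0.\tag{2}$$
*Put $\lambda=\min_s v_0(s)v_1(s)$ and*
$$\varepsilon=\frac12\sqrt{\frac{(t_0t_1)^{n-k}}{\lambda^n}}.$$
*If $\varepsilon<1/2$, then some $k$-private bit equals $W$ with probability exactly $1-\varepsilon$ in each state.*

The proof, in Appendix B, rests on the Schwarz lemma. For $k=0$, taking $v_w$ proportional to $\sqrt{P_{1-w}/P_w}$ and letting $t_w\to0$ recovers the classical bound $\frac12\rho(P_0,P_1)^n$.

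### 3.2 The Privacy Threshold

Let $\Phi(P)$ be the set of functions $\phi:\Sigma\to(0,2)$ with $\mathbb E_P\phi=1$. For a distribution $Q$ on $\Sigma$, define
$$\delta(P,Q)=\sup_{\phi\in\Phi(P)}\mathbb E_Q\left[2-\frac2\phi\right],\qquad \delta^*=\inf_Q\ \max_{w}\ \delta(P_w,Q).\tag{3}$$

The proof of the next lemma explains these quantities. Once $k/n$ exceeds $\delta(P,Q)$, a report that is $k$-private under $P$ cannot tell $P$ from $Q$. Learning fails when one $Q$ is within reach of both $P_0$ and $P_1$.

**Lemma 3.** *We have $V(n,k)\le4\sqrt{n\delta^*/(k+1)}$. If $k\ge(\delta^*+\eta)n$ with $\eta>0$, then $V(n,k)\le4e^{-\eta^2n/4}$.*

The proof is in Appendix C. Our main result is that Lemmas 2 and 3 meet.

**Theorem 1.** *For every $\eta>0$ there is $\gamma>0$, depending only on $\eta,P_0,P_1$, such that for all $n$,*
$$V(n,k)\ge1-e^{-\gamma n}\quad\text{if }k\le(\delta^*-\eta)n,$$
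$$V(n,k)\le4e^{-\eta^2n/4}\quad\text{if }k\ge(\delta^*+\eta)n.$$

**Proposition 2.** *The threshold has the following properties.*

*(a) $H^2/2\le\delta^*\le H^2$.*

*(b) $\delta^*=H^2$ if both $P_0/P_1$ and $P_1/P_0$ are everywhere at most $(3-2H^2)^2$.*

*(c) For $P_1=\mathrm{Bern}(\frac{1+b}2)$ and $P_0=\mathrm{Bern}(\frac{1-b}2)$, it is given by (1).*

These are proved in Appendices D and E. The second branch of (1) appears when the cap $\phi<2$ in (3) binds. Since $\delta^*(b)$ increases with $b$, noisier links *lower* the threshold.

### 3.3 Privacy vs. Sample Size

The next result is not asymptotic. It also covers weak signals and large alphabets.

**Theorem 2.** *For all $n$ and $k$,*
$$V(n,k)\ge1-2^ke^{-nH^2/16}.$$
*If $H^2\le1/2$ and $\mathcal P_e\le1/8$, the least $n$ for which a $k$-private report has error at most $\mathcal P_e$ under equal priors is*
$$\Theta\left(\frac{k+\ln(1/\mathcal P_e)}{H^2}\right),$$
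*with universal constants.*

The proof is in Appendix F. The case $k=0$ is ordinary testing. Groups of up to $\ln(1/\mathcal P_e)$ samples can therefore be hidden perfectly at the price of a constant factor.

*Remark.* Averaging over permutations of the samples preserves privacy and accuracy. In the binary model, an optimal rule thus depends only on the number of ones among the copies. It solves a linear program with $n+1$ variables.

## 4 The Impact of the Social Graph

We return to the network, with $\delta^*=\delta^*(b)$ from (1). Even if every user handed over her signal, $\mathcal B$ would be only of order $N$. The question is when this order survives $k$-privacy.

**Theorem 3.** *Let $k\ge1$.*

*(a) A graph admits a $k$-private profile with $\mathcal B>0$ if and only if some user has at least $2k$ friends. It admits an ND such profile if and only if some user has at least $2k+1$ friends.*

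*Moreover, for every $\eta\in(0,\delta^*)$ there are $c>0$ and $d_0$, depending only on $\eta,\theta_0,\alpha$, such that the following hold for $d\ge d_0$.*

*(b) If $k\le(\delta^*-\eta)d$, every $d$-regular graph admits a $k$-private ND profile with $\mathcal B\ge cN$.*

*(c) If $k\ge(\delta^*+\eta)d$ and $\alpha>0$, every $k$-private profile on a graph of maximal degree at most $d$ has $\mathcal B\le Ne^{-cd}$.*

The proof is in Appendix G. Parts (a) and (c) allow arbitrary strategies, which may differ across users and may be tailored to the graph. Below the threshold, the collector keeps a constant fraction of the error exponent he would have with no privacy at all. Above it, he needs a population exponential in $d$.

## 5 Data Collector's Payment Mechanism

In [1], user $i$ pays a cost $g(\zeta_i(\sigma_i,C_i))$. Here $\zeta_i(\sigma_i,c)$ is the local differential privacy level of her report with respect to $S_i$, given $C_i=c$. The function $g$ is convex and increasing, with $g(0)=0$.

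We add the corresponding term for her friends:
$$\zeta_i^{(k)}(\sigma_i)=\max\ \ln\frac{\Pr(X_i=x\mid W=w,\ S_A=a)}{\Pr(X_i=x\mid W=w,\ S_A=a')}.$$
The maximum is over $x,w,a,a'$ and all $A\subseteq G_i$ with $|A|\le k$, and $0/0=1$. With payment $R_i$, her utility is
$$\mathbb E\big[R_i(\mathbf X)-g(\zeta_i(\sigma_i,C_i))\big]-g\big(\zeta_i^{(k)}(\sigma_i)\big).$$
As in [1], a profile is a Bayesian Nash equilibrium (BNE) if each strategy maximizes its user's utility given the others.

We use the peer-prediction mechanism of [1], restricted to a panel.

1. The collector invites an even number $m$ of users, at pairwise graph distance at least $3$. This separation is common knowledge.
2. An invited user receives $Z$ if her report equals the majority of the other invited users' reports. All other payments are zero.

**Theorem 4.** *Assume equal priors and $g'(0)>0$. There is $Z_0>0$ such that for every $Z\in(0,Z_0]$ the mechanism has a BNE that is ND and $k$-private. In it, all privacy costs are zero and the total payment is at most $mZ$. The collector's error probability is at most*
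$$\exp\left(-\frac1{2m}\Big(\sum_{i\text{ invited}}V(d_i,k)\Big)^2\right).$$

The proof is in Appendix H.

*Remarks.* The collector does not need the graph to find a panel. A uniformly random panel is separated with probability at least $1-m^2D_{\max}^2/N$, where $D_{\max}$ is the maximal degree. For fixed $m$, this tends to one under the sparsity assumption of [1].

Suppose a positive fraction of the users have at least $2k+1$ friends. Then any fixed error target is met at an arbitrarily small total payment, with no leakage about any $k$ users. If nobody has $2k$ friends, Theorem 3(a) shows that no payment can achieve this.

## 6 Conclusion and Future Work

Social learning can remove the privacy loss of individuals altogether, including that of the friends being reported on. We found how large a group can be protected in this way, and how many observations it takes. The answers give the Hellinger distance an operational meaning as a privacy threshold.

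The guarantee has limits. It is not differential privacy. It relies on known signal distributions and on conditional independence. It protects against observers of the reports, and not against a friend's own view of her copies.

Several questions remain open. We have not determined the best error exponent below the threshold. Theorem 3(c) uses $\alpha>0$, and with noiseless links shared signals might serve as masks that cancel across reports. Theorem 4 needs $g'(0)>0$, and uninformative equilibria also exist, as they do in [1].

## A Proofs of Lemma 1 and Proposition 1

Condition on $W=w$. Signals outside $G_i\cup\{i\}$ are independent of $X_i$ and the signals inside, taken together. We may therefore assume $A\subseteq G_i\cup\{i\}$.

Let $T_A$ be the entries of $T_i$ that come from $S_A$. Given $T_A$, the report is independent of $S_A$. Hence
$$\Pr(X_i=x\mid S_A=a)=\sum_t\Pr(T_A=t\mid S_A=a)\Pr(X_i=x\mid T_A=t).$$
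The matrix $\Pr(T_A=t\mid S_A=a)$ is stochastic. It is a tensor product of invertible $2\times2$ matrices, because $\alpha<1/2$. So the left side is constant in $a$ exactly when $\Pr(X_i=x\mid T_A=t)$ is constant in $t$. This proves Lemma 1.

For Proposition 1, choose an entry on which $\sigma_i(1\mid\cdot)$ depends. Given $W$, the entries are independent and every type has positive probability. By monotonicity, the probability of $X_i=1$ is strictly larger when that entry is $1$ than when it is $0$. Now apply Lemma 1. ∎

## B Proof of Lemma 2

For $|A|=k$ and $a\in\Sigma^A$, consider the law on $\Sigma^n$ that sets $Y_A=a$ and draws the other coordinates independently from $P$. Let $\mathcal V(P)$ be the real span of all these laws. It consists of the signed measures $p\cdot P^{\otimes n}$, where $p$ is a sum of functions of at most $k$ coordinates each.

A bit with $\Pr(X=1\mid Y=y)=f(y)$ is $k$-private if and only if there are $\mu_0,\mu_1$ with
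$$\int f\,d\nu=\mu_w\,\nu(\Sigma^n)\qquad\text{for all }\nu\in\mathcal V(P_w),\ w\in\{0,1\}.\tag{4}$$
In that case $\mu_w=\Pr(X=1\mid W=w)$.

For a signed measure $\nu$ and $u\in\mathbb C^\Sigma$, define
$$R_\nu(u)=\sum_y\nu(y)\prod_{i=1}^nu(y_i),\qquad M(\nu)=\max_{\|u\|_\infty\le1}|R_\nu(u)|.$$
The polynomial $R_\nu$ is homogeneous of degree $n$. If $\nu\in\mathcal V(P)$, it is divisible by $(\mathbb E_Pu)^{n-k}$, since this holds for each spanning law.

**(I)** We claim that for $\nu\in\mathcal V(P_w)$,
$$|R_\nu(u)|\le t_w^{\,n-k}M(\nu)\qquad\text{whenever }|u|\le v_w\text{ pointwise}.\tag{5}$$
Drop the index $w$. For $|z|<1$, the set
$$D(z)=\left\{a\in\mathbb C:\ |a|<1,\ \left|\frac{z-a}{1-\bar az}\right|\le t\right\}$$
is a closed Euclidean disc, with center $\frac{z(1-t^2)}{1-t^2|z|^2}$ and radius $\frac{t(1-|z|^2)}{1-t^2|z|^2}$. The modulus of its center minus its radius is $\frac{|z|-t}{1-t|z|}$, which increases with $|z|$.

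The Minkowski sum $\sum_sP(s)D(u(s))$ is a disc whose center and radius are the $P$-averages of the centers and radii. By (2) and the triangle inequality, it contains $0$. So we can choose $a(s)\in D(u(s))$ with $\mathbb E_Pa=0$.

Define, coordinatewise and for $|z|<1$,
$$r=\frac{u-a}{t(1-\bar au)},\qquad u_z=\frac{a+zr}{1+\bar azr}.$$
Then $|r|\le1$, so $u_z$ is holomorphic in $z$ and $\|u_z\|_\infty\le1$. Also $u_0=a$ and $u_t=u$.

The function $z\mapsto R_\nu(u_z)$ is thus bounded by $M(\nu)$ on the unit disc. It vanishes to order at least $n-k$ at $0$, because $\mathbb E_Pu_0=0$. The Schwarz lemma at $z=t$ gives (5).

**(II)** Let $h=\frac12\ln(v_0/v_1)$. Then $\sqrt\lambda\,e^{-h}\le v_1$ and $\sqrt\lambda\,e^{h}\le v_0$. Define
$$L(y)=\ell_0+\sum_ih(y_i),\qquad e^{2\ell_0}=(t_1/t_0)^{n-k},$$
$$\chi_1=\frac{e^{L}}{2\cosh L},\qquad\chi_0=\frac{e^{-L}}{2\cosh L}.$$
Note that $\chi_0+\chi_1=1$. We use the Fourier identity
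$$\frac1{\cosh L}=\int_{\mathbb R}\frac{e^{2\mathrm i\xi L}}{\cosh\pi\xi}\,d\xi,$$
whose kernel $1/\cosh\pi\xi$ has integral one.

Take $\nu_w\in\mathcal V(P_w)$ and write $M_w=M(\nu_w)$. For $\|u\|_\infty\le1$, put $U(y)=\prod_iu(y_i)$. Then
$$\int U\chi_0\,d\nu_1=\frac12\int_{\mathbb R}e^{(2\mathrm i\xi-1)\ell_0}\,R_{\nu_1}\big(ue^{(2\mathrm i\xi-1)h}\big)\frac{d\xi}{\cosh\pi\xi}.$$
After multiplication by $\sqrt\lambda$, the argument of $R_{\nu_1}$ has modulus at most $v_1$. Homogeneity and (5) give
$$\left|\int U\chi_0\,d\nu_1\right|\le\tfrac12e^{-\ell_0}\lambda^{-n/2}t_1^{n-k}M_1=\varepsilon M_1.$$
In the same way, $\left|\int U\chi_1\,d\nu_0\right|\le\varepsilon M_0$.

**(III)** We have
$$R_{\nu_1}(u)=\int U\chi_1\,d(\nu_0+\nu_1)+\int U\chi_0\,d\nu_1-\int U\chi_1\,d\nu_0.$$
Maximizing over $u$ gives
$$M_1\le\int\chi_1\,d|\nu_0+\nu_1|+\varepsilon(M_0+M_1).$$
The same bound holds for $M_0$, with $\chi_0$ in place of $\chi_1$. Add the two bounds and use $|\nu_w(\Sigma^n)|\le M_w$ to get
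$$(1-2\varepsilon)\,\big|\nu_1(\Sigma^n)-\nu_0(\Sigma^n)\big|\le\|\nu_0+\nu_1\|_1.$$

Hence the map
$$\nu_0+\nu_1\longmapsto(1-2\varepsilon)\big(\nu_1(\Sigma^n)-\nu_0(\Sigma^n)\big)$$
is a well-defined linear functional on $\mathcal V(P_0)+\mathcal V(P_1)$, of norm at most one for $\|\cdot\|_1$. By the Hahn–Banach theorem, it is integration against some $F:\Sigma^n\to[-1,1]$. The rule $f=(1+F)/2$ satisfies (4) with $\mu_1=1-\varepsilon$ and $\mu_0=\varepsilon$. ∎

## C Proof of Lemma 3

The function $\delta(P,\cdot)$ is convex and takes values in $[0,1]$. Mixing $Q$ with a small multiple of the uniform distribution therefore shows that the infimum in (3) may be restricted to $Q$ of full support. Fix such a $Q$, and let $P\in\{P_0,P_1\}$.

**(I)** We first split $Q$ into two parts. By continuity, choose $r>0$ such that
$$\phi=\min\{2,\ r\sqrt{Q/P}\}$$
has $\mathbb E_P\phi=1$. Put $\omega=\mathbb E_P\phi^2\ge1$ and $Q'=P\phi^2/\omega$.

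We have $Q\ge P\phi^2/r^2$, with equality wherever $\phi<2$. Thus, for some distribution $Q''$,
$$Q=(1-\kappa)Q'+\kappa Q'',\qquad1-\kappa=\omega/r^2.$$
Since $2/\phi-1$ vanishes where $\phi=2$,
$$\mathbb E_Q[2/\phi-1]=r^{-2}\,\mathbb E_P[2\phi-\phi^2]=(1-\kappa)(2/\omega-1).$$
The function $\phi$ is positive and is a limit of members of $\Phi(P)$. It follows that
$$\delta(P,Q)\ge\kappa+2(1-\kappa)(1-1/\omega).\tag{6}$$

**(II)** Next we approximate $Q^{\otimes n}$ within $\mathcal V(P)$. Put each index in a random set $J$ independently with probability $\kappa$. Put each remaining index in a random set $K$ independently with probability $1-1/\omega$. Then
$$Q^{\otimes n}=\mathbb E_J\big[Q''^{\otimes J}\otimes Q'^{\otimes J^c}\big].$$

Let $\psi=\phi/\sqrt\omega$. Then $Q'=\psi^2P$, $\mathbb E_P\psi^2=1$ and $\mathbb E_P\psi=\omega^{-1/2}$. Expand
$$\Psi_J:=\prod_{i\notin J}\psi(y_i)=\sum_{B\subseteq J^c}\omega^{-|J^c\setminus B|/2}\prod_{i\in B}\big(\psi(y_i)-\omega^{-1/2}\big).$$
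The terms are orthogonal in $L^2(P^{\otimes J^c})$. The term indexed by $B$ has squared norm $\Pr(K=B\mid J)$.

Let $q_J$ be the sum of the terms with $|J|+2|B|\le k$, and set
$$\nu=\mathbb E_J\big[Q''^{\otimes J}\otimes q_J^2P^{\otimes J^c}\big].$$
After expanding the square, each term of the density of $\nu$ depends only on a set $J\cup B\cup B'$ of size at most $k$. So $\nu\in\mathcal V(P)$. By the Cauchy–Schwarz and Jensen inequalities,
$$\|Q^{\otimes n}-\nu\|_1\le\mathbb E_J\big[\|\Psi_J-q_J\|_2\,\|\Psi_J+q_J\|_2\big]\le2\sqrt{\Pr(|J|+2|K|>k)}.\tag{7}$$

**(III)** The variable $|J|+2|K|$ is a sum of $n$ independent variables in $[0,2]$. By (6), each has mean at most $\delta(P,Q)$.

Markov's inequality bounds the probability in (7) by $n\delta(P,Q)/(k+1)$. If $k\ge(\delta(P,Q)+\eta')n$ with $\eta'>0$, Hoeffding's inequality bounds it by $e^{-\eta'^2n/2}$.

Let $f$ be a $k$-private rule and take $P=P_w$. By (4),
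$$\big|\mathbb E_{Q^{\otimes n}}f-\mu_w\big|=\left|\int(f-\mu_w)\,d(Q^{\otimes n}-\nu)\right|\le\|Q^{\otimes n}-\nu\|_1.$$
Adding the bounds for $w=0$ and $w=1$ bounds $|\mu_1-\mu_0|$. Both claims follow on letting $\max_w\delta(P_w,Q)$ tend to $\delta^*$. ∎

## D Proof of Theorem 1

The second claim is part of Lemma 3. For the first, let $\mathcal C$ be the convex hull of the functions $2-2/\phi$ with $\phi\in\Phi(P_0)\cup\Phi(P_1)$. The simplex of distributions is compact, so the minimax theorem gives
$$\delta^*=\inf_Q\sup_{F\in\mathcal C}\mathbb E_QF=\sup_{F\in\mathcal C}\min_sF(s).$$

Each $\Phi(P_w)$ is convex, and $2-2/\phi$ is concave in $\phi$. So in a nearly optimal $F$ we may merge the terms that belong to the same $w$. We obtain $\phi_w\in\Phi(P_w)$ and weights $\pi_0+\pi_1=1$ with
$$\sum_w\pi_w\left(\frac2{\phi_w(s)}-1\right)<1-\delta^*+\frac\eta2\qquad\text{for all }s.\tag{8}$$
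The inequality is strict, so we may assume $\pi_0,\pi_1>0$.

For small $\tau>0$, put
$$t_w=e^{-\pi_w\tau},\qquad a_w=\phi_w-1,\qquad v_w=\frac{t_w+a_w}{1+t_wa_w}.$$
Since $|a_w|<1$, we have $v_w\in(0,1)$ for small $\tau$. Also $(v_w-t_w)/(1-t_wv_w)=a_w$, which has $P_w$-mean zero. So (2) holds.

Differentiating at $\tau=0$ gives
$$\ln v_w=-\tau\pi_w(2/\phi_w-1)+O(\tau^2).$$
By (8), we can fix $\tau>0$, independent of $n$, such that $\ln\lambda\ge-\tau(1-\delta^*+\eta/2)$.

Now $t_0t_1=e^{-\tau}$ and $n-k\ge(1-\delta^*+\eta)n$. Lemma 2 applies with $2\varepsilon\le e^{-\tau\eta n/4}$, and it gives $V(n,k)\ge1-2\varepsilon$. ∎

## E Proof of Proposition 2

Write $\rho=\rho(P_0,P_1)=1-H^2$.

**(a)** By Cauchy–Schwarz, $\mathbb E_P\phi\cdot\mathbb E_Q[1/\phi]\ge\rho(P,Q)^2$. Hence $\delta(P,Q)\le2-2\rho(P,Q)^2$. The distribution
$$Q^\circ=\frac{(\sqrt{P_0}+\sqrt{P_1})^2}{2+2\rho}$$
has $\rho(P_w,Q^\circ)^2=(1+\rho)/2$ for both $w$. So $\delta^*\le H^2$.

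For the lower bound, take any $Q$ of full support. In the notation of Appendix C,
$$\rho(P,Q)^2\ge(1-\kappa)\rho(P,Q')^2=(1-\kappa)/\omega.$$
Then (6) gives
$$\delta(P,Q)\ge1-(1-\kappa)/\omega\ge1-\rho(P,Q)^2.$$
By Cauchy–Schwarz, $\rho(P_0,Q)+\rho(P_1,Q)\le\sqrt{2+2\rho}$. Thus some $w$ has $\rho(P_w,Q)^2\le(1+\rho)/2$, and $\delta^*\ge H^2/2$.

**(b)** Let $\phi_w:\Sigma\to(0,2]$ have $P_w$-mean one. Such functions are limits of members of $\Phi(P_w)$. Bounding the maximum in (3) below by the average gives
$$\delta^*\ge\min_s\left(2-\frac1{\phi_0(s)}-\frac1{\phi_1(s)}\right).\tag{9}$$
Take
$$\phi_w=\frac{\sqrt{P_0}+\sqrt{P_1}}{(1+\rho)\sqrt{P_w}}.$$
These have the required means, and $1/\phi_0+1/\phi_1=1+\rho$. They are at most $2$ exactly when both likelihood ratios are at most $(1+2\rho)^2=(3-2H^2)^2$. Then (9) gives $\delta^*\ge H^2$.

**(c)** Here $\rho=\sqrt{1-b^2}$. The condition in (b) reads
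$$\sqrt{\frac{1+b}{1-b}}\le1+2\sqrt{1-b^2},$$
which holds exactly when $b\le1/\sqrt2$.

For larger $b$, take $\phi_1(0)=2$, $\phi_1(1)=2b/(1+b)$ and $\phi_0(s)=\phi_1(1-s)$. Then (9) gives $\delta^*\ge1-1/(2b)$.

Conversely, $Q^\circ$ is uniform. On the line $\mathbb E_{P_1}\phi=1$, the objective $\mathbb E_{Q^\circ}[2-2/\phi]$ is concave in $\phi(0)$. Without the cap, its maximizer is the function from (b), which now has $\phi(0)>2$. The capped supremum is therefore the value at $\phi(0)=2$, namely $1-1/(2b)$. The same holds for $P_0$ by symmetry. ∎

## F Proof of Theorem 2

Let $h=(P_1-P_0)/(P_1+P_0)$, so that $|h|\le1$. Put
$$\Delta=\frac12\sum_s\frac{(P_1(s)-P_0(s))^2}{P_1(s)+P_0(s)}.$$
Then $H^2\le\Delta\le1$, and
$$\mathbb E_{P_1}h=\Delta,\qquad\mathbb E_{P_0}h=-\Delta,\qquad\mathbb E_{P_w}h^2\le2\Delta.$$

Take $t_0=t_1=\frac12$ and $v_w=\frac12e^{\xi_w}$, where
$$\xi_1=\frac\Delta{16}-\frac h8,\qquad\xi_0=\frac\Delta{16}+\frac h8.$$
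We have $|\xi_w|\le1/4$, $\mathbb E_{P_w}\xi_w=-\Delta/16$ and $\mathbb E_{P_w}\xi_w^2\le\Delta/32$.

Put $x=e^{\xi_w}-1$. Then $x\le\xi_w+\xi_w^2$ and $|x|\le\frac54|\xi_w|$. Therefore
$$\frac{v_w-t_w}{1-t_wv_w}=\frac23\left(x+\frac{x^2}{3-x}\right)\le\frac23\left(\xi_w+2\xi_w^2\right),$$
and (2) follows by taking expectations. Here $\lambda=\frac14e^{\Delta/8}$, so $2\varepsilon=2^ke^{-n\Delta/16}$. Lemma 2 gives the first claim, which is trivial if $\varepsilon\ge1/2$. The upper bound on the sample size follows.

For the lower bound, an error of at most $1/8$ requires $V(n,k)\ge3/4$. By Lemma 3 and $\delta^*\le H^2$,
$$n\ge\frac{9(k+1)}{256H^2}.$$
Also, every test, private or not, has error at least $\frac14(1-H^2)^{2n}\ge\frac14e^{-4nH^2}$ when $H^2\le1/2$. Since $\mathcal P_e\le1/8$, this gives
$$n\ge\frac{\ln(1/\mathcal P_e)}{12H^2}.$$
Averaging the two lower bounds completes the proof. ∎

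## G Proof of Theorem 3

**(a)** Consider a user whose report depends on $n$ entries of her type. Let $P_{l,w}$ be the law of entry $l$ given $W=w$. For $f:\{0,1\}^n\to\mathbb R$ and $\mathbf w\in\{0,1\}^n$, let $(\mathsf Tf)(\mathbf w)$ be the mean of $f$ under $\bigotimes_lP_{l,w_l}$.

The vectors $P_{l,0},P_{l,1}$ form a basis of $\mathbb R^2$. So $\mathsf T$ is invertible, and it fixes constants. For the same reason, the mean of $f$ in state $w$ is unaffected by fixing any $k$ entries exactly when $\mathsf Tf$ is constant on the Hamming ball of radius $k$ about $(w,\dots,w)$.

If $n\le2k$, the two balls intersect and cover the cube. So $\mathsf Tf$ is constant, and hence so is $f$. Apply this to $f=\sigma_i(x\mid\cdot)$, using Lemma 1. In general $n=d_i+1$, and for an ND strategy $n=d_i$. If $n\le2k$ for all users, every strategy ignores the type and $\mathcal B=0$.

If some user has $2k+1$ available entries, let $\mathrm{Maj}$ be the $\pm1$-valued majority function on them. She reports $1$ with probability $\frac12+\xi\,\mathsf T^{-1}\mathrm{Maj}$, for a small $\xi>0$, and reports $0$ otherwise. This report is $k$-private and equals $W$ with probability $\frac12+\xi$. All other users report $\bot$.

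**(b)** Let $m=\lfloor(1-\eta)d\rfloor$. Since $\delta^*\le1/2$, we have $k\le(\delta^*-\eta/3)m$ for large $d$. Theorem 1 provides a $k$-private bit on $m$ copies with total variation at least $1-e^{-\gamma m}$. Since $\rho^2\le1-\mathrm{TV}^2$, its Bhattacharyya distance is at least $\gamma m/3$ for large $d$.

Select users greedily. While some unselected user has $m$ unassigned friends, select her and assign $m$ of these friends to her. Suppose that $M$ users have been selected when the process stops.

Every unselected user then has more than $d-m\ge\eta d$ assigned friends. Each of the $Mm$ assigned users has $d$ friends. So $(N-M)\eta d\le Mmd$, and $M\ge\eta N/(2m)$.

Each selected user applies the rule to the copies of her assigned friends. Everyone else reports $\bot$. The assigned groups are disjoint. Given $W$, the groups with their signals and reports are therefore mutually independent. By Lemma 1, the whole profile is $k$-private. The Bhattacharyya distances add, so $\mathcal B\ge\gamma\eta N/6$.

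**(c)** Fix a $k$-private profile and a user $i$. Let $\mu_w$ be the law of $X_i$ given $W=w$. Let $K_{\mathbf s}$ be its law given the signal profile $\mathbf S=\mathbf s$.

*Step 1.* Fix the value $s_i$ of her own signal. By Lemma 1, the rule $c\mapsto\sigma_i(\cdot\mid s_i,c)$ is $(k-1)$-private on her copies, and its output laws are $\mu_0$ and $\mu_1$. Adding ignored copies if $d_i<d$, we get
$$\mathrm{TV}(\mu_0,\mu_1)\le V(d,k-1).$$

*Step 2.* Condition on $W=w$ and $S_i=s_i$. Let $\hat C_{ij}$ and $\hat S_j$ denote the standardized variables. Expand $\sigma_i(x\mid s_i,C_i)-\mu_w(x)$ in the orthonormal basis of products of the $\hat C_{ij}$. Its norm is at most $1/2$. By $(k-1)$-privacy, only products of at least $k$ factors occur.

Given $\mathbf S$, the copies are independent, and $\mathbb E[\hat C_{ij}\mid\mathbf S]=r\hat S_j$, where
$$r=(1-2\alpha)\sqrt{\frac{\theta_0(1-\theta_0)}{\theta_1(1-\theta_1)}}\le1-2\alpha.$$
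So $K_{\mathbf S}(x)-\mu_w(x)$ has $L^2$ norm at most $r^k/2$. Summing over the three values of $x$ gives
$$\mathbb E\big[\mathrm{TV}(K_{\mathbf S},\mu_w)\mid W=w\big]\le(1-2\alpha)^k.$$

*Step 3.* Let $\Lambda=(1-\alpha)/\alpha$. If $\mathbf s$ and $\mathbf s'$ agree at $i$, then $K_{\mathbf s}\le\Lambda^dK_{\mathbf s'}$.

By $1$-privacy, for either value of $s_i$, the law $\mu_1$ is an average of the $K_{\mathbf s'}$ with $s'_i=s_i$. Hence $\Lambda^{-d}\mu_1\le K_{\mathbf s}\le\Lambda^d\mu_1$ for every $\mathbf s$. For all $\mathbf s,\mathbf s'$, the Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(K_{\mathbf s}\|K_{\mathbf s'})\le\sum_x\big(K_{\mathbf s}(x)-K_{\mathbf s'}(x)\big)\ln\frac{K_{\mathbf s}(x)}{K_{\mathbf s'}(x)}\le4d\ln\Lambda\cdot\mathrm{TV}(K_{\mathbf s},K_{\mathbf s'}).$$

*Step 4.* Draw $\mathbf S$ under $W=1$ and, independently, $\mathbf S'$ under $W=0$. The reports are independent given the signal profile. Joint convexity and additivity of KL, together with Steps 1–3, give
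$$\mathrm{KL}\big(\mathrm{Law}(\mathbf X\mid W=1)\,\big\|\,\mathrm{Law}(\mathbf X\mid W=0)\big)\le4Nd\ln\Lambda\,\big(V(d,k-1)+2(1-2\alpha)^k\big).$$
By Jensen's inequality, $\mathcal B$ is at most half of the left side. Since $k\ge(\delta^*+\eta)d$ and $\alpha>0$, both terms in the bracket are exponentially small in $d$, the first by Lemma 3. ∎

## H Proof of Theorem 4

**(I)** For an invited user $i$, let $f$ be a one-bit rule on her copies that attains $V(d_i,k)$ and favors $1$ in state $1$. She uses the average of $f(c)$ and $1-f(\mathbf 1-c)$. This rule is ND and $k$-private. It is correct with probability $(1+V(d_i,k))/2$ in each state.

Uninvited users report $\bot$, which is a best response because they are never paid.

The sets $G_i\cup\{i\}$ of the invited users are disjoint. So the profile is $k$-private, and the reports are independent given $W$. Hoeffding's inequality gives the stated error bound for the majority of the reports.

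**(II)** Fix an invited user $i$. Given $W$, the majority of the other $m-1$ reports is independent of $T_i$. It equals $W$ with the same probability $\beta\ge1/2$ in both states. Her expected payment is thus
$$Z\big[(1-\beta)\Pr(X_i\ne\bot)+(2\beta-1)\Pr(X_i=W)\big].$$
Let $\mathcal K$ be the set of her strategies with zero privacy cost, that is, the ND and $k$-private ones. On $\mathcal K$ we have $\Pr(X_i=W)\le(1+V(d_i,k))/2$. Her prescribed strategy therefore maximizes her utility over $\mathcal K$.

**(III)** The set $\mathcal K$ is cut out of her strategy polytope by finitely many linear equations. Each says that two probabilities compared in $\zeta_i$ or $\zeta_i^{(k)}$ are equal. For an arbitrary strategy $\sigma_i'$, let $e$ be the largest absolute violation of these equations.

For probabilities $p,p'$ we have $|p-p'|\le|\ln(p/p')|$. Convexity gives $g(z)\ge g'(0)z$. Every value of $C_i$ has probability at least $(1-\theta_1)^{d_i}$. So the privacy cost of $\sigma_i'$ is at least
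$$g'(0)(1-\theta_1)^{d_i}\,e.$$

Hoffman's theorem [9] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. The constant depends only on the constraints. Her payment is linear in her strategy. It thus exceeds the best payment over $\mathcal K$ by at most $L_iZe$, where $L_i>0$ does not depend on $Z$ or $\sigma_i'$.

No deviation is profitable once
$$Z\le Z_0:=\min_{i\text{ invited}}\frac{g'(0)(1-\theta_1)^{d_i}}{L_i}.\qquad∎$$
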